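# Minimax rates for sparse additive regression with dependent test covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse additive regression when the model is fitted on independent uniform covariates, but the squared error is measured under a law $\mathbb Q$ with the same marginals and arbitrary dependence. There are $n$ samples with standard Gaussian noise, and $s$ active components of smoothness $m>1/2$ among $p$ candidates. We determine the worst-case minimax risk up to constants when $s\log(ep/s)\le c_0n$ and $s\log^3(en)\le c_0n^{m/(m+1)}$. Apart from the factor $\log^3(en)$, these conditions are necessary for consistency. For $p\ge\max(2,s^3)$, the rate is
$$s^2(ns)^{-\frac{2m}{2m+1}}+\frac{s^2\log p}{n}$$
if $\mathbb Q$ is known. If $\mathbb Q$ is unknown, it acquires a third term, $s^2(\sqrt{\log p}/n)^{4m/(4m+1)}$, which has the exponent of nonparametric *testing* and can dominate by a power of $n$. Knowing the test law can therefore decide whether consistent prediction is possible, although the model is well specified. The proofs also give the exact minimax rate for the sum of a sparse family of Gaussian mean vectors, closing a polynomial gap left by Collier and Dalalyan.

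## 1 Introduction

Additive models allow prediction at combinations of covariate values that were never observed. One can vary many factors independently in an experiment, estimate the effect of each, and apply the fit to a population in which the factors move together. When there are many factors, it is natural to use the sparse additive model [16]
$$f^*(x)=\sum_{j\in S}h_j^*(x_j),\qquad S\subset\{1,\dots,p\},\quad |S|\le s. \tag{1}$$

For independent covariates and components of smoothness $m$, Raskutti, Wainwright and Yu [14] proved a minimax lower bound of order
$$\frac{s\log(p/s)}n+s\,n^{-\frac{2m}{2m+1}}. \tag{2}$$
They interpreted its terms as the separate costs of subset selection and of estimation, and asked how correlation changes the picture. Later work obtained upper bounds of this form for product designs [15], under conditions limiting collinearity [10, 17], and, without sparsity, for joint densities bounded above and below [7]. In these results the training and test laws coincide.

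Independence enters the argument of [14] through both the sampling and the loss. In this paper we keep independent sampling and determine how far (2) rises when independence is removed from the loss. Dong and Ma [5] studied such shifts of additive models by comparing training and test norms. In our setting, this comparison multiplies the error of an $s$-sparse estimator by at most $2s$. We show that a factor of order $s$ is lost, under some test law, by every additive estimator whose risk under the training law is $O(sn^{-2m/(2m+1)})$.

Other estimators can do polynomially better. Our main result gives two minimax rates, for known and unknown test laws, under the scaling conditions stated in the abstract. Both lower bounds start from the family $\sum_j c_jg(x_j)$ used in [14] for the subset selection term. Hiding the common shape $g$ gives the first rate. Hiding a different shape in each coordinate, and letting the test law align them, gives the second.

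Section 2 sets up the problem. Section 3 states the results and compares them with earlier bounds. Section 4 contains the proofs, and Section 5 discusses what remains open.

## 2 Background and problem formulation

Let $\mathbb P$ be the uniform law on $[0,1]^p$. We observe
$$y^{(i)}=f^*(X^{(i)})+w^{(i)},\qquad i=1,\dots,n,$$
where all $X^{(i)}\sim\mathbb P$ and $w^{(i)}\sim N(0,1)$ are independent. Given a set $\mathbb B$ of mean-zero Borel functions on $[0,1]$ with $0\in\mathbb B$, and $1\le s\le p$, let $\mathcal F_0(s)$ consist of the functions (1) with components in $\mathbb B$.

### 2.1 Norms and minimax risks

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2[0,1]$ norm, and $\|\cdot\|_{\mathbb Q}$ for the $L^2(\mathbb Q)$ norm. Let $\mathcal Q$ be the set of laws on $[0,1]^p$ with uniform marginals. The risks for a known and an unknown test law are
$$\mathfrak M_1=\sup_{\mathbb Q\in\mathcal Q}\ \inf_{\hat f}\ \sup_{f^*\in\mathcal F_0(s)}\mathbb E\|\hat f-f^*\|_{\mathbb Q}^2,\qquad
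\mathfrak M_2=\inf_{\hat f}\ \sup_{\mathbb Q\in\mathcal Q}\ \sup_{f^*\in\mathcal F_0(s)}\mathbb E\|\hat f-f^*\|_{\mathbb Q}^2 .$$
Thus $\mathfrak M_1\le\mathfrak M_2$. In both cases $\mathbb Q$ is fixed before the data are drawn. Estimators need not be additive or sparse. Auxiliary randomness can be averaged out without increasing the risk.

### 2.2 Function classes and scaling

**Assumption 1.** There are constants $m>1/2$ and $B\ge1$ with the following properties.

(a) Functions in $\mathbb B$ are bounded by $B$. For $\epsilon\le1$, the $L^2$ covering entropy of $\mathbb B$ at radius $\epsilon$ is at most $B\epsilon^{-1/m}$.

(b) For each $k\ge1$ there is an orthonormal system $\phi=(\phi_1,\dots,\phi_k)$ of mean-zero functions, with $|\phi(x)|^2\le Bk$, whose span is within $L^2$ distance $Bk^{-m}$ of every $h\in\mathbb B$.

(c) There is a function $\psi$, supported on $[0,1]$ and nonzero almost everywhere there, with $\psi(1-x)=-\psi(x)$, $\|\psi\|=1$ and $|\psi|\le B$, such that
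$$g_v(x)=\sum_{a=1}^kv_a\,\psi(kx-a+1),\qquad v\in\{-1,1\}^k,$$
satisfies $bg_v\in\mathbb B$ for all $k$, all $v$ and $0\le b\le k^{-m}/B$.

The mean-zero parts of Hölder and Sobolev balls of order $m$ are standard examples. The entropy bound is classical [1]. One takes $\phi$ piecewise polynomial, and $\psi$ smooth and flat at the endpoints. Note that (c) implies $\int|\psi|\ge1/B$.

Throughout, $c$, $C$ and the constants in $\asymp$ depend only on $m$ and $B$.

**Assumption 2.** For a sufficiently small $c_0=c_0(m,B)>0$,
$$s\log(ep/s)\le c_0n\qquad\text{and}\qquad s\log^3(en)\le c_0\,n^{m/(m+1)}.$$

## 3 Main results and some consequences

Define
$$\Psi_1(k)=\frac ks+\log\Big(1+\frac{pk}{s^2}\Big),\qquad \Psi_2(k)=\Psi_1(k)+\sqrt{k\log\Big(1+\frac{p^2k}{s^4}\Big)}.$$

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\mathfrak M_i\asymp s^2\min_{k\in\mathbb N}\Big\{k^{-2m}+\frac{\Psi_i(k)}n\Big\},\qquad i=1,2 .$$
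*The order of $\mathfrak M_1$ is attained at the diagonal law $X_1=\dots=X_p$.*

**Corollary 1.** *If in addition $p\ge\max(2,s^3)$, then*
$$\mathfrak M_1\asymp s^2(ns)^{-\frac{2m}{2m+1}}+\frac{s^2\log p}n,\qquad
\mathfrak M_2\asymp\mathfrak M_1+s^2\Big(\frac{\sqrt{\log p}}n\Big)^{\frac{4m}{4m+1}}.$$

The next result applies to any estimator whose output is a constant plus a sum of univariate functions, as with the usual penalized methods.

**Theorem 2.** *Under Assumption 1, let $\hat f$ be an additive estimator with $\sup_{f^*}\mathbb E\|\hat f-f^*\|_{\mathbb P}^2\le r$, where $r\ge sn^{-2m/(2m+1)}$. Then*
$$\sup_{\mathbb Q\in\mathcal Q}\ \sup_{f^*\in\mathcal F_0(s)}\mathbb E\|\hat f-f^*\|_{\mathbb Q}^2\ge c\,s^2\Big(\frac s{nr}\Big)^{2m}.$$

Finally, the proofs settle the following sequence problem.

**Theorem 3.** *Let $Y_j\sim N(\theta_j,I_k)$, $j=1,\dots,p$, be independent, with at most $s$ nonzero means. For all $k\ge1$ and $1\le s\le p$, with universal constants,*
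$$\inf_{\hat L}\sup_\theta\mathbb E\Big|\hat L-\sum_j\theta_j\Big|^2\asymp sk+s^2\log\Big(1+\frac{pk}{s^2}\Big).$$

### 3.1 Some consequences

*Effect of dependence:* For the Sobolev class with $m=1$ and $p=n^2$, we obtain the following rates under Assumption 2, with logarithms suppressed.

| Setting | Risk | Limit on $s$ for consistency |
|---|---|---|
| Test law $\mathbb P$ [14, 15] | $sn^{-2/3}$ | $n^{2/3}$ |
| Known $\mathbb Q$ | $s^{4/3}n^{-2/3}$ | $n^{1/2}$ |
| Unknown $\mathbb Q$ | $s^{4/3}n^{-2/3}+s^2n^{-4/5}$ | $n^{2/5}$ |
| Unknown $\mathbb Q$, additive estimator rate-optimal for $\mathbb P$ | at least $s^2n^{-2/3}$ | at most $n^{1/3}$ |

*Value of knowing the test law:* At $s\asymp n^{2/5}$ in this example, $\mathfrak M_1\asymp n^{-2/15}$, whereas $\mathfrak M_2\asymp(\log n)^{2/5}$. By contrast, in regular well-specified parametric models, maximum likelihood is minimax for large $n$ without using the test law [8]. Estimators that use the test covariance in constrained linear models are studied in [12].

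*Selection versus estimation:* The additional term in $\mathfrak M_2$ involves both $m$ and $p$, so the separation seen in (2) fails. It comes from components too weak to be detected, whose effects add coherently under $\mathbb Q$. Its exponent is familiar from signal detection [9, 11].

*Range of validity:* Lemma 3 below does not need Assumption 2. Applied with $k=1$ and with $k=\min\{n,\lceil(ns)^{1/(2m+1)}\rceil\}$, it shows that $\mathfrak M_1\to0$ requires $s\log(ep/s)=o(n)$ and $s=o(n^{m/(m+1)})$.

*Comparison to existing bounds:* The closest technical work is that of Collier and Dalalyan [4] on the model of Theorem 3, whose case $k=1$ was solved in [3]. They proved upper bounds of order $pk$ and $sk+s^2\log p$, and a lower bound of order $sk+s^2\log(1+p/s^2)$. They left open the resulting gap, which can be a factor of $k$. Theorem 3 improves both sides.

They also bounded the risk of group thresholding by a multiple of $s^2\Psi_2(k)$. The expression $\Psi_2$ is therefore theirs, and Lemma 6 adapts their bound to random design. What is new is that $\Psi_2$ limits *every* estimator once the test law is unknown.

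## 4 Proofs

Sections 4.1 and 4.2 prove the lower bounds, using Assouad's method [19] and Ingster's sign mixtures [9]. Section 4.3 reduces the upper bounds to mean estimation, which is treated in Sections 4.4 and 4.5. Section 4.6 assembles the results.

### 4.1 Bounding the distance between sparse mixtures

Suppose two priors induce data laws $P_+$ and $P_-$, and a parameter $\tau$ satisfies $|\tau|\le H$ under both. Every estimator $\hat\tau$ then obeys
$$\tfrac12\sum_\pm\mathbb E_\pm|\hat\tau-\tau|\ \ge\ \tfrac12(\mathbb E_+\tau-\mathbb E_-\tau)-H\,\mathrm{TV}(P_+,P_-). \tag{3}$$
Indeed, we may clip $\hat\tau$ to $[-H,H]$, after which its two means differ by at most $2H\,\mathrm{TV}$. We also use the fact that the Kullback–Leibler (KL) divergence between the data laws of $f$ and $f'$ is $\frac n2\|f-f'\|_{\mathbb P}^2$.

Fix $k\le n$ and $0<b\le k^{-m}/B$, and put $\beta=nb^2$. Choose $s$ disjoint groups of coordinates, each of size $q=\lfloor p/s\rfloor\ge p/(2s)$. Given laws $\nu_j$ on $\{-1,1\}^k$, define a *group prior* on $\mathcal F_0(s)$ by treating the groups independently. A group $I$ is inactive with probability $1/2$. Otherwise we pick $j\in I$ uniformly, draw $v\sim\nu_j$, and set $h_j=bg_v$. All other components vanish.

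For $x\in[0,1]^n$ and $y\in\mathbb R^n$, let
$$L_v(x,y)=\prod_{i=1}^n\exp\big(y_ibg_v(x_i)-\tfrac12b^2g_v(x_i)^2\big),\qquad L_\nu=\int L_v\,d\nu(v).$$
Put $D(\nu,\nu')=\mathbb E(L_\nu-L_{\nu'})^2$, with $x$ uniform and $y$ an independent standard Gaussian vector.

All groups share the same responses, so the likelihood does not factor over groups. The following lemma replaces factorization.

**Lemma 1.** *If $D(\nu_j^+,\nu_j^-)\le D$ for every $j$, the two group priors satisfy $\mathrm{TV}(P_+,P_-)^2\le s^2D/(4p)$.*

*Proof.* Let $T$ be a $[0,1]$-valued function of the data. Let $\mathbb E_\lambda$ refer to the group prior with $\nu_j=\lambda\nu_j^++(1-\lambda)\nu_j^-$. In this proof $X_j$ is the $j$th column of the design, and $h_j$ acts on it entrywise.

For a group $I$, let $G_I(X_I,y)$ be the expectation of $T(X,\,y+\sum_{j\notin I}h_j(X_j))$ over the columns and components outside $I$. Differentiating one group at a time gives
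$$\frac d{d\lambda}\mathbb E_\lambda T=\frac12\sum_I\mathbb E\big[G_I(X_I,w)\,\ell_I\big],\qquad \ell_I=\frac1q\sum_{j\in I}(L_{\nu_j^+}-L_{\nu_j^-})(X_j,w).$$
Since $\psi$ is antisymmetric, all the $g_v$ have the same distribution under the uniform law. Hence $\mathbb E[L_v(X_j,w)\mid w]$ does not depend on $v$. Given $w$, the summands of $\ell_I$ are therefore centered and independent, and $\mathbb E\ell_I^2\le D/q$. Writing $\sigma_I^2=\mathbb E\operatorname{Var}(G_I(X_I,w)\mid w)$, we obtain
$$\Big|\frac d{d\lambda}\mathbb E_\lambda T\Big|\le\frac12\sqrt{D/q}\,\sum_I\sigma_I .$$

Given $w$, the pairs $(X_I,h_I)$ are independent. The centered projections of $T$ onto them are orthogonal, so
$$\sum_I\operatorname{Var}\big(\mathbb E_\lambda[T\mid w,X_I,h_I]\ \big|\ w\big)\le\operatorname{Var}(T\mid w)\le\tfrac14 .$$
When $I$ is inactive, the inner expectation equals $G_I(X_I,w)$. The $I$th term is thus at least $\frac12\operatorname{Var}(G_I(X_I,w)\mid w)$, and $\sum_I\sigma_I^2\le1/2$. By Cauchy–Schwarz, the derivative is at most $\sqrt{sD/(8q)}$ in absolute value. Integrate over $\lambda\in[0,1]$. ∎

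**Lemma 2.** *Fix $a$, and suppose $v_a=\pm1$ under $\nu^\pm$.*

*(i) If the other signs are fixed at common values, then $D(\nu^+,\nu^-)\le8(\beta/k)e^{2\beta}$.*

*(ii) If they are independent and uniform, then $D(\nu^+,\nu^-)\le C(\beta/k)e^{C\beta^2/k}$.*

*Proof.* Let $d_0=\int_0^1\cosh(b^2\psi^2)$ and $d_1=\int_0^1\sinh(b^2\psi^2)$. Since $b^2\psi^2\le1$, we have $d_0\le1+B^2b^4$, $d_1\le2b^2$ and $d_0+d_1\le1+2b^2$. Gaussian integration gives
$$\mathbb EL_vL_{v'}=\Big(\int_0^1e^{b^2g_vg_{v'}}\Big)^n=\big(d_0+d_1\langle v,v'\rangle/k\big)^n .$$
Let $\omega=\sum_{a'\ne a}v_{a'}v'_{a'}$ for independent draws $v,v'$. By the mean value theorem,
$$D=2\,\mathbb E\Big[\Big(d_0+d_1\frac{\omega+1}k\Big)^n-\Big(d_0+d_1\frac{\omega-1}k\Big)^n\Big]\le\frac{8\beta}k\,\mathbb E\Big(d_0+d_1\frac{\omega+1}k\Big)^{n-1}.$$
In case (i), $\omega+1=k$, and the claim follows. In case (ii), use $1+x\le e^x$ and $\mathbb Ee^{u\omega}\le e^{u^2k/2}$. They bound the last expectation by $\exp(B^2\beta^2/n+2\beta/k+2\beta^2/k)$. Conclude using $k\le n$ and $2\beta\le1+\beta^2$. ∎

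### 4.2 Bounding the risks from below

**Lemma 3.** *Under Assumption 1, for every $k\le n$ and $i=1,2$,*
$$\mathfrak M_i\ge c\,s^2\min\{k^{-2m},\Psi_i(k)/n\}.$$
*For $i=1$, the bound holds at the diagonal law.*

*Proof for $i=1$.* Draw one uniform $v$, and use the group prior with every $\nu_j$ concentrated at $v$. Take $b$ as large as possible subject to $b\le k^{-m}/B$ and $\beta\le\eta\Psi_1(k)$, where $\eta=1/192$.

Fix all signs except $v_a$, and compare $v_a=1$ with $v_a=-1$. Given the support $S$, the KL divergence is at most $2s\beta/k$. Convexity and Pinsker's inequality give the first bound below, and Lemmas 1 and 2(i) give the second:
$$\mathrm{TV}^2\le\min\Big\{\frac{s\beta}k,\ \frac{2s^2}{pk}\,\beta e^{2\beta}\Big\}. \tag{4}$$
Either $\beta\le2\eta k/s$ or $\beta\le2\eta\log(1+pk/s^2)$. In the latter case,
$$\beta e^{2\beta}\le e^{3\beta}-1\le6\eta\,pk/s^2.$$
In both cases $\mathrm{TV}\le1/4$.

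On the diagonal, $f^*(x,\dots,x)=|S|\,b\,g_v(x)$. Its coefficients in the orthonormal system $\sqrt k\,\psi(kx-a+1)$ are $\tau_a=|S|bv_a/\sqrt k$. Apply (3) with $H=sb/\sqrt k$, noting that $\mathbb E|S|=s/2$. Every estimator of $\tau_a$ has mean absolute error at least $H/4$. By the inequalities of Jensen and Bessel, the Bayes risk is at least $s^2b^2/16$.

*Proof for $i=2$.* Since $\mathfrak M_2\ge\mathfrak M_1$, only the square-root term of $\Psi_2$ remains. Put $\chi=p\sqrt k/s^2$. Take $b$ as large as possible subject to $b\le k^{-m}/B$ and $\beta^2\le\eta^2k\log(1+\chi^2)$, with a small $\eta$ chosen below. Let $\pi$ be the group prior with every $\nu_j$ uniform.

To $f=\sum_jh_j$ in the support of $\pi$, associate a law $\mathbb Q_f$ as follows. Draw a uniform sign $Z$, and then draw $X$ with density
$$\prod_{j=1}^p\big(1+Z\operatorname{sgn}h_j(x_j)\big). \tag{5}$$
Each $\operatorname{sgn}h_j$ integrates to zero, so this is a density and $\mathbb Q_f\in\mathcal Q$.

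For almost every $x$, multiplying $\pi$ by (5) with $Z=\pm1$ gives another group prior, $\pi_x^\pm$. Its law $\nu_j^\pm$ is uniform conditioned on $\pm g_v(x_j)>0$, a condition that fixes one sign. By Fubini's theorem,
$$\int\mathbb E_f\|\hat f-f\|_{\mathbb Q_f}^2\,d\pi(f)=\int_{[0,1]^p}\frac12\sum_\pm\mathbb E_{\pi_x^\pm}\big(\hat f(x)-f(x)\big)^2dx . \tag{6}$$

Put $u=\beta/\sqrt k$. Lemmas 1 and 2(ii) give $\mathrm{TV}^2\le C(u/\chi)e^{Cu^2}$ for the priors $\pi_x^\pm$. Therefore, for small $\eta$,
$$\mathrm{TV}^4\le C^2\,\frac{e^{(2C+1)u^2}-1}{\chi^2}\le C^2(2C+1)\eta^2 .$$
Choose $\eta$ so that $\mathrm{TV}\le1/(4B^2)$.

Now apply (3) to $\tau=f(x)$, with $H=sbB$. Under $\pi_x^\pm$ we have $\tau=\pm\sum_j|h_j(x_j)|$, and $|g_v|$ does not depend on $v$. The first term on the right of (3) therefore integrates over $x$ to $\frac12sb\int|\psi|\ge sb/(2B)$. The second is at most $sb/(4B)$. By Jensen's inequality, (6) is at least $s^2b^2/(16B^2)$. ∎

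*Proof of Theorem 2.* Take $k=\lceil64B^2nr/s\rceil$ and $b=k^{-m}/B$. Then $k\ge n^{1/(2m+1)}$, so $sb^2\le r$. Let $f=\sum_{j\le s}h_j$, where $h_j=bg_{v_j}$ and the $v_j$ are independent and uniform.

Write $\hat h_j$ for the centered components of $\hat f$, and put $\sigma_j=\operatorname{sgn}h_j$. Correlating $f-\hat f$ with the sign $Z$ in (5) gives
$$\|\hat f-f\|_{\mathbb Q_f}\ge\frac{sb}B-\sum_{j\le s}\langle\hat h_j,\sigma_j\rangle .$$

Flipping one sign $v_{ja}$ gives KL divergence $2nb^2/k$. This bounds its mutual information with the data, so Pinsker's inequality yields $\mathbb E\big(\mathbb E[v_{ja}\mid\text{data}]\big)^2\le4nb^2/k$. Averaging over $a$ gives the same bound for $\mathbb E\|\mathbb E[\sigma_j\mid\text{data}]\|^2$. Also, $\mathbb E\sum_j\|\hat h_j\|^2\le2r+2sb^2\le4r$. Hence
$$\mathbb E\sum_{j\le s}\langle\hat h_j,\sigma_j\rangle\le\sqrt{4r\cdot4snb^2/k}\le\frac{sb}{2B}.$$
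The average risk under $\mathbb Q_f$ is thus at least $s^2b^2/(4B^2)$. ∎

### 4.3 Reduction to mean estimation

We now impose Assumption 2 and split the sample into four batches of size $N=\lfloor n/4\rfloor$, numbered $0$ to $3$. The responses can have variance of order $s$, so we first subtract a coarse fit.

**Lemma 4.** *From batch 0 one can construct $\tilde f\in\mathcal F_0(s)$ such that $\|f^*-\tilde f\|_{\mathbb P}\le C$ with probability at least $1-e^{-cn}$.*

*Proof.* Products of $s^{-1/2}$-nets of $\mathbb B$, taken over all supports, form a 1-net of $\mathcal F_0(s)$ in $L^2(\mathbb P)$. Its log-cardinality is at most
$$s\log(ep/s)+Bs^{1+1/(2m)}\le(1+B)c_0n.$$
Let $\tilde f$ be the net point with the fewest residuals exceeding 8 in absolute value.

For a net point $f$, put $R=y-f(X)$ and $\rho=\mathbb ER^2=1+\|f-f^*\|_{\mathbb P}^2$. At the nearest net point, $\Pr(|R|>8)\le1/32$. In general, independence gives $\mathbb ER^4\le3\rho^2+4B^2\rho$. If $\rho>\max(128,4B^2)$, the Paley–Zygmund inequality then gives $\Pr(|R|>8)\ge1/16$. For small $c_0$, Hoeffding's inequality and a union bound exclude all such points. ∎

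Condition on a successful $\tilde f$. The difference $\Delta=f^*-\tilde f$ has components bounded by $2B$, supported on a set $J$ with $|J|\le2s$. Fix $k\le2(ns)^{1/(2m+1)}$. Assumption 2 gives
$$sk\log^3(en)\le2c_0n, \tag{7}$$
and in particular $4k\le N$.

For each remaining observation, draw an independent $X'\sim\mathbb P$ and form
$$R=y-\tilde f(X),\qquad W_j=R\,\big(\phi(X_j)-\phi(X'_j)\big)\in\mathbb R^k .$$
The mean $\theta_j$ of $W_j$ is the coefficient vector of $\Delta_j$ in the system $\phi$. Let $W=(W_1,\dots,W_p)$, and let $\Lambda$ be the largest eigenvalue of the average of $W_JW_J^\top$ over batch 2.

**Lemma 5.** *For a constant $V=V(m,B)$:*

*(W1) $\mathbb EWW^\top\preceq VI$;*

*(W2) given $R$, the vectors $W_j$, $j\notin J$, are independent and symmetric;*

*(W3) $\mathbb E\Lambda\le V$.*

*Proof.* Let $U(x)=\sum_j\langle u_j,\phi(x_j)\rangle$. Expanding and using independence,
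$$\mathbb E\,\Delta(X)^2U(X)^2\le(4B^2+3\|\Delta\|_{\mathbb P}^2)\,|u|^2 .$$
Since $\mathbb E\langle u,W\rangle^2=\mathbb ER^2U(X)^2+|u|^2\,\mathbb ER^2$, (W1) follows. Property (W2) holds because $R$ depends only on $X_J$ and the noise.

For (W3), we use the following inequality of Tropp [18]. Independent positive semidefinite $d\times d$ matrices $A_i$ satisfy, with a universal $C$,
$$\mathbb E\Big\|\sum_iA_i\Big\|_{\rm op}\le2\Big\|\sum_i\mathbb EA_i\Big\|_{\rm op}+C\log(ed)\,\mathbb E\max_i\|A_i\|_{\rm op}.$$
Here $d\le2sk$ and $|W_J|^2\le8BskR^2$. Since $\mathbb Ee^{\pm\Delta_j(X_j)}\le e^{C\|\Delta_j\|^2}$, we have $\mathbb Ee^{|R|}\le C$. The maximum of $R^2$ over a batch therefore has mean at most $C\log^2(en)$. Thus $\mathbb E\Lambda\le C+Csk\log^3(en)/n$, and (7) applies. ∎

Let $\Sigma$ be the Gram matrix of the $pk$ functions $\phi_a(x_j)$ under $\mathbb Q$, and put $|\vartheta|_\Sigma=|\Sigma^{1/2}\vartheta|$. The diagonal blocks of $\Sigma$ equal $I_k$, so $|\vartheta|_\Sigma\le\sum_j|\vartheta_j|$.

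Given an estimate $\hat\theta$, let $\hat f$ be $\tilde f+\sum_j\langle\hat\theta_j,\phi(x_j)\rangle$, clipped to $[-Bs,Bs]$. By Assumption 1(b) and the triangle inequality,
$$\|\hat f-f^*\|_{\mathbb Q}\le|\hat\theta-\theta|_\Sigma+4Bsk^{-m}. \tag{8}$$

Both estimators below use the same screening rule. For $t\ge1$ and $u\in\mathbb R^{pk}$, define from batch 2
$$\hat S(u)=\Big\{j:\ \Big|\sum_i\langle u_j,W_j^{(i)}\rangle\Big|>t\Big(\sum_i\langle u_j,W_j^{(i)}\rangle^2\Big)^{1/2}\Big\}.$$
Fix $u$ and the residuals of that batch. By (W2), the events $\{j\in\hat S(u)\}$ for $j\notin J$ are independent. Each has probability at most $\alpha=2e^{-t^2/2}$, by Hoeffding's inequality for the signs of the summands (compare [6]).

Let $\xi$ be the mean of batch 2 minus $\theta$. Every $j\in J\setminus\hat S(u)$ satisfies
$$|\langle u_j,\theta_j\rangle|\le\mu_j(u):=|\langle u_j,\xi_j\rangle|+t\sqrt{\Lambda/N}\,|u_j| . \tag{9}$$

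The next two lemmas use only (W1)–(W3), $|J|\le2s$ and $N\ge4k$. They hold for every $\Sigma\succeq0$ with identity diagonal blocks, with constants depending only on $V$.

### 4.4 Bounding the risk for an unknown test law

**Lemma 6.** *There is an estimator, not depending on $\Sigma$, with $\mathbb E|\hat\theta-\theta|_\Sigma^2\le Cs^2\Psi_2(k)/N$.*

*Proof.* Again put $\chi=p\sqrt k/s^2$. A batch mean has risk at most $Vpk/N$, which suffices if $\chi\le1$.

Otherwise take $t^2=2\log(e\chi)$. Write the mean of batch 1 as $\theta+\xi'$, and let $u_j$ be a unit vector in the direction of $\theta_j+\xi_j'$. Let $\hat\theta$ equal the mean of batch 3 on $\hat S(u)$, and zero elsewhere.

Suppose $\theta_j\neq0$ and $j\notin\hat S(u)$, and put $\delta_j=|\langle\theta_j,\xi'_j\rangle|/|\theta_j|$. By (9),
$$|\theta_j|^2\le\mu_j\big(|\theta_j|+|\xi_j'|\big)+\delta_j|\theta_j|,\qquad\text{so}\qquad|\theta_j|^2\le(\mu_j+\delta_j)^2+2\mu_j|\xi'_j| .$$
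We have $\mathbb E\mu_j^2\le Ct^2/N$, $\mathbb E\delta_j^2\le V/N$ and $\mathbb E|\xi_j'|^2\le Vk/N$. The missed blocks therefore contribute at most $Cs^2(t^2+t\sqrt k)/N$ to the risk.

By independence of batch 3, the selected blocks contribute at most
$$\frac{Ck}N\,\mathbb E|\hat S(u)|\le\frac{Ck}N(2s+p\alpha)\le\frac{C(sk+s^2\sqrt k)}N .$$
Finally, $t^2\asymp\log(1+\chi^2)\le2\log(1+pk/s^2)$. ∎

### 4.5 Bounding the risk for a known test law

To remove the term $t\sqrt k$, we select a different subset for each direction of the loss. We then combine the directional estimates, using medians of means as in [13] and a Gaussian change of measure as in [2].

**Lemma 7.** *There is an estimator, depending on $\Sigma$, with $\mathbb E|\hat\theta-\theta|_\Sigma^2\le Cs^2\Psi_1(k)/N$.*

*Proof.* If $pk\le s^2$, a batch mean suffices. Otherwise take
$$t^2=2k/s+2\log(epk/s^2)\asymp\Psi_1(k).$$

For $z\in\mathbb R^{pk}$, put $u=\Sigma^{1/2}z$. Divide batch 3 into $4k$ parts of size $\lfloor N/(4k)\rfloor$. Let $T(z)$ be the median of the $4k$ sample means of $\sum_{j\in\hat S(u)}\langle u_j,W_j\rangle$. Define
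$$\mathcal E(z)=T(z)-\sum_{j\in\hat S(u)}\langle u_j,\theta_j\rangle,\qquad M(z)=\sum_{j\in J}\mu_j(u).$$
Then $M$ is a seminorm, and (9) gives
$$|T(z)-\langle z,\Sigma^{1/2}\theta\rangle|\le|\mathcal E(z)|+M(z). \tag{10}$$

Let $\zeta\sim N(0,I_{pk}/k)$ be independent of the data. Each block of $\Sigma^{1/2}\zeta$ has law $N(0,I_k/k)$. We bound three functions of the data:
$$A=\big(\mathbb E_\zeta\,\mathcal E(\zeta)^{2k}\big)^{1/(2k)},\qquad\bar M=\mathbb E_\zeta M(\zeta),\qquad M^*=\sup_{|z|\le1}M(z).$$

*Step 1: selected blocks.* Let $z=\zeta$ and $\Gamma=\sum_{j\in\hat S(u)}|u_j|^2$. Given $\zeta$ and batch 2, each of the $4k$ means has variance at most $\sigma^2=8Vk\Gamma/N$. If $|\mathcal E|>x$, at least $2k$ of them deviate by more than $x$. By Chebyshev's inequality and a union bound, this has probability at most $(2\sigma/x)^{4k}$. The conditional moment of order $2k$ is thus at most $2(2\sigma)^{2k}$, and Jensen's inequality gives
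$$\mathbb EA^2\le\frac{Ck}N\,(\mathbb E\Gamma^k)^{1/k}.$$

By stochastic domination, $\mathbb E\Gamma^k$ can only increase if we select all of $J$, and select each other block with probability $\alpha$, independently of one another and of $\zeta$. The chi-square moment formula gives $\mathbb E|u_j|^{2k}\le3^k$. Minkowski's inequality, applied first given the selection, yields
$$(\mathbb E\Gamma^k)^{1/k}\le3\big(2s+(\mathbb EF^k)^{1/k}\big),\qquad F\sim\mathrm{Bin}(p,\alpha).$$
Put $\kappa=s+s^2/k$. Our choice of $t$ gives $p\alpha e^{k/s}\le\kappa$. Since $F\le\kappa e^{F/\kappa}$,
$$\mathbb EF^k\le\kappa^k\exp\big(p\alpha(e^{k/\kappa}-1)\big)\le\kappa^k\exp\Big(p\alpha\,\frac k\kappa\,e^{k/s}\Big)\le(e\kappa)^k .$$
Hence $\mathbb EA^2\le C(sk+s^2)/N$.

*Step 2: missed blocks.* We have $\bar M\le\sum_{j\in J}\big(|\xi_j|/\sqrt k+t\sqrt{\Lambda/N}\big)$, so $\mathbb E\bar M^2\le Cs^2t^2/N$.

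For $\varepsilon\in\{-1,1\}^J$, let $\varepsilon\xi$ have blocks $\varepsilon_j\xi_j$ on $J$ and zero elsewhere. Since $|u_j|\le|z|$,
$$M^*\le\max_\varepsilon|\varepsilon\xi|_\Sigma+2st\sqrt{\Lambda/N}.$$
In the second moment of the maximum, symmetrization lets us replace $\xi$ by $G=N^{-1}\sum_i\gamma_iW^{(i)}$, with independent standard Gaussian $\gamma_i$, at the cost of a factor $2\pi$.

Given the data, $G_J$ is Gaussian with covariance at most $(\Lambda/N)I$. The submatrix $\Sigma_{JJ}$ has trace at most $2sk$ and operator norm at most $2s$. So $|\varepsilon G|_\Sigma$ has mean at most $\sqrt{2sk\Lambda/N}$, and is a $\sqrt{2s\Lambda/N}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and a union bound over at most $4^s$ sign patterns give
$$\mathbb E(M^*)^2\le C(sk+s^2t^2)/N.$$

*Step 3: all directions at once.* Fix the data and $|z|\le1$. The likelihood ratio of $z+\zeta$ with respect to $\zeta$ has second moment $e^{k|z|^2}\le e^k$. By the inequalities of Cauchy–Schwarz and Markov,
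$$\Pr\nolimits_\zeta\big(|\mathcal E(z\pm\zeta)|>32A\big)\le(e^k\,32^{-2k})^{1/2}\le\tfrac1{16}.$$
Moreover, $M(z\pm\zeta)\le M^*+M(\zeta)$, and $M(\zeta)\le8\bar M$ with probability at least $7/8$.

Let $\bar T(z)$ be the median over $\zeta$ of $\frac12\{T(z+\zeta)+T(z-\zeta)\}$. By (10), this average is within
$$\rho=32A+M^*+8\bar M$$
of $\langle z,\Sigma^{1/2}\theta\rangle$ with probability at least $3/4$. Therefore $|\bar T(z)-\langle z,\Sigma^{1/2}\theta\rangle|\le\rho$ for every $|z|\le1$.

Take a finite $1/2$-net $\mathcal Z$ of the unit sphere, and let $\hat\theta$ minimize $\max_{z\in\mathcal Z}|\bar T(z)-\langle z,\Sigma^{1/2}\vartheta\rangle|$ over $\vartheta$. Then $|\hat\theta-\theta|_\Sigma\le4\rho$. Steps 1 and 2 give $\mathbb E\rho^2\le Cs^2\Psi_1(k)/N$. ∎

### 4.6 Completing the proofs

*Proof of Theorem 1.* Let $K$ be the least positive integer with $K^{-2m}\le\Psi_i(K)/n$. Since $\Psi_i(k)\ge k/s$, we have $K\le2(ns)^{1/(2m+1)}$, so (7) holds for $K$. Since $\Psi_i(1)\le C\log(ep/s)<n$, we have $K\ge2$.

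The function $\Psi_i$ is increasing, and $\Psi_i(2k)\le2\Psi_i(k)$. Comparison with $K-1$ gives $\Psi_i(K)/n\asymp K^{-2m}$. By monotonicity, the minimum in the theorem has this order too.

Lemma 3 with $k=K$ gives the lower bounds. Inequality (8) and Lemmas 6 and 7 give the upper bounds when $\tilde f$ is successful. Because $\hat f$ is clipped, failure of $\tilde f$ adds at most $4B^2s^2e^{-cn}\le Cs/n\le Cs^2\Psi_i(K)/n$. ∎

*Proof of Corollary 1.* The conditions on $p$, together with $\log(1+xy)\le\log(1+x)+y$, give
$$\Psi_1(k)\asymp k/s+\log p,\qquad\Psi_2(k)\asymp k/s+\log p+\sqrt{k\log p}.$$
For $i=1$, $K$ is thus of the order of the smaller of $(ns)^{1/(2m+1)}$ and $(n/\log p)^{1/(2m)}$. For $i=2$, the minimum also includes $(n^2/\log p)^{1/(4m+1)}$. Substitute into $s^2K^{-2m}$. ∎

*Proof of Theorem 3.* For the lower bound, draw the support from the group prior and one uniform $v$. Give every active block the mean $\sqrt{\beta/k}\,v$, where $\beta=\Psi_1(k)/192$.

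Flipping $v_a$ has KL divergence at most $2s\beta/k$ given the support. For one block, the likelihood ratios against $N(0,I_k)$ have squared $L^2$ distance
$$D=2(e^\beta-e^{\beta-2\beta/k})\le4\beta e^\beta/k.$$
Each group is inactive with probability $1/2$, so its two laws have chi-square divergence at most $D/(2q)$. The groups are independent given $v$, and Pinsker's inequality yields (4). The argument following (4) then gives risk at least $s^2\beta/16$.

For the upper bound, let every block of $\Sigma$ be $I_k$, so that $|\vartheta|_\Sigma=|\sum_j\vartheta_j|$. By sufficiency, for any $N$ we can generate from $Y$ a sample of $3N$ independent $N(\theta/\sqrt{3N},I)$ vectors. For large $N$, uniformly over $|\theta|^2\le N$, they satisfy (W1)–(W3) with $V=3$ and constant $R$. Rescaling and averaging the estimator of Lemma 7 gives $\hat L_N(Y)$ with risk at most $Cs^2\Psi_1(k)$ for all such sparse $\theta$.

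These estimators are bounded in $L^2$ under $\theta=0$. By weak compactness and Mazur's lemma, a sequence of convex combinations of them, with indices tending to infinity, converges almost everywhere. Convexity and Fatou's lemma give the same risk bound for the limit at every sparse $\theta$. ∎

## 5 Discussion

Under Assumptions 1 and 2, we have determined how much the bound of [14] increases when the test covariates may be arbitrarily dependent. For $p\ge\max(2,s^3)$ and a known test law, the selection term is multiplied by $s$ and the estimation term by $s^{1/(2m+1)}$. An unknown test law adds a detection term.

Several questions remain. The training covariates are independent throughout, and our estimators use $s$ and $m$. The preliminary fit and the estimator of Lemma 7 involve exhaustive searches, and we do not know whether $\mathfrak M_1$ is attainable in polynomial time when it is much smaller than $\mathfrak M_2$. It would also be useful to find how many unlabeled test points are needed to pass from the second rate to the first.
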